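# Regenerative Rejection Sampling without the Normalizing Constant: Sharp Bias Limits for the Ratio Estimator

Claude

*Autonomous unpublished manuscript*

## Abstract

Regenerative Rejection Sampling (RRS) draws proposals until their unnormalized likelihood ratios add up to more than a threshold $t$. Its ratio estimator has a much smaller bias than the order $1/n$ that is usual for $n$ draws. However, fixing $t$ in advance so that about $n$ draws are made requires the normalizing constant of the target. We determine how much of the advantage remains when this constant is unknown.

We allow every stopping rule based on the likelihood ratios, and we keep all draws in the ratio estimator. We ask for a bias of at most $\varepsilon$ for all $[0,1]$-valued test functions and all target–proposal pairs with $0<f/g\le C$, where $C>1$ is known. We prove that on each such pair, with $M=\operatorname{ess\,sup} f/g$, the expected number of draws must be at least
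$$(1-o(1))\,\frac{(C-1)M}{\varepsilon\log(1/\varepsilon)},\qquad \varepsilon\to0 .$$
A version of RRS that tunes its own threshold attains this bound on all these pairs at once. Hence, the least worst-case bias with $n$ expected draws is asymptotic to $C(C-1)/(n\log n)$. If the bound on $f/g$ is replaced by an exponential moment bound that the exponential distribution satisfies strictly, no such rule improves on the worst-case order $1/n$ of a fixed sample size.

## 1 Introduction

A basic task in Monte Carlo methods is to estimate $q=\mathbb E_f[h]$ when the density $f$ is available only through $f_\propto=\mu f$, with $\mu$ unknown. Given independent draws $X_i$ from a proposal density $g$, one computes the weights $W_i=f_\propto(X_i)/g(X_i)$ and the *ratio estimator*
$$\hat q_N=\frac{\sum_{i=1}^N W_i\,h(X_i)}{T_N},\qquad T_n=W_1+\dots+W_n .$$
For a fixed sample size $N=n$, its bias is generally of order $1/n$ [2, 3].

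*Regenerative Rejection Sampling*, studied by Bozzi [1], stops instead at the first $N$ with $T_N>t$. Under regularity conditions, the bias then falls to $O(t^{-2})$, by a theorem of Meketon and Heidelberger [4]. Following Botev and L'Ecuyer [5], Bozzi also proves a non-asymptotic bound of order $t^{-3/2}$. He compares these rates with the order $1/n$ of a Markov Chain Monte Carlo (MCMC) average without burn-in.

The MCMC average needs no knowledge of $\mu$. A run of RRS, on the other hand, makes about $t/\mu$ draws, and in the experiments of [1] the threshold is set from a separate run of $10^6$ draws. One could hope that a better stopping rule keeps the small bias, without knowing $\mu$ and without discarding draws. Rules that do not involve $\mu$ are common: they are based, for example, on an effective sample size [6] or on the largest normalized weight [7].

In this paper, we show that the possible gain is only a logarithm. Consider all rules based on the weights that make at most $n$ draws on average whenever $0<f/g\le C$, with $C>1$ fixed. The least worst-case bias of $\hat q_N$ over these problems, for $0\le h\le1$, is
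$$(1+o(1))\,\frac{C(C-1)}{n\log n}.$$

To our knowledge, neither the lower bound nor a rule attaining it was known. The bounds in [2, 3] concern fixed sample sizes, and those in [1, 4, 5] concern fixed thresholds. The closest minimax result is due to Shin, Pang and Jun [8], who show that the least worst-case total variation error of a procedure selecting one of $n$ proposals is $(1-1/C)^n$. The obstruction we find is therefore specific to the ratio estimator, and it does not apply to modified estimators such as that of [9].

Our starting point is a classical idea from sequential analysis: in an exponential family, the bias of a stopped sample mean is the derivative of $\mathbb E[1/N]$ with respect to the natural parameter (see, e.g., [10] for the Gaussian case). We prove a version of this identity for the ratio estimator, and integrate it along a path of weight distributions whose mean becomes very large.

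### 1.1 General Outline

- In Section 2, we give the definitions and recall the known bias bounds.
- Section 3 proves the lower bounds, for bounded likelihood ratios and under an exponential moment bound.
- In Section 4, we present Self-Tuned RRS, prove its optimality, and discuss the scope of the results.
- Section 5 contains three further examples: a fixed smooth problem, a fixed test function, and a family for which the $t^{-3/2}$ bound of [1] has the right order.
- Section 6 concludes.

## 2 Stopped Ratio Estimators: Background

### 2.1 Basic Definitions

We assume that $f$ and $g$ vanish on the same set, so that $W>0$ almost surely, as in [1], and $\mathbb E[W]=\mu$. We identify a problem with the law $P$ of $W$, and write
$$\mu(P)=\mathbb E_P[W],\qquad M(P)=\frac{\operatorname{ess\,sup}W}{\mu(P)}=\operatorname{ess\,sup}\frac fg .$$
Every law on $(0,\infty)$ with finite mean occurs: take $g$ uniform on $(0,1)$ and let $f_\propto$ be the quantile function.

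**Definition 2.1 (Rule).** A *rule* is a stopping time $N\ge1$ that depends on the weights and on independent randomization. We write
$$\psi_n(W_1,\dots,W_n)=\mathbb P(N=n\mid W_1,W_2,\dots).$$
The functions $\psi_n$ do not depend on $P$. The rule is *scale-invariant* if every $\psi_n$ is unchanged when all its arguments are multiplied by the same positive constant.

By conditioning on the weights, we see that the bias of $\hat q_N$ depends on $h$ only through $\varphi(w)=\mathbb E[h(X)\mid W=w]$. Hence, it suffices to consider functions of the weight.

**Definition 2.2 (Bias).** For a rule that is finite almost surely under $P$, and a bounded Borel function $\varphi$, let
$$\hat q_N(\varphi)=\frac{\sum_{i\le N}W_i\varphi(W_i)}{T_N},\qquad 
\beta(P,\varphi)=\mathbb E_P[\hat q_N(\varphi)]-\frac{\mathbb E_P[W\varphi(W)]}{\mu(P)},$$
and let $b(P)=\sup_{0\le\varphi\le1}|\beta(P,\varphi)|$. The rule is *$\varepsilon$-accurate* on a class of laws if, for every $P$ in the class, $N<\infty$ almost surely and $b(P)\le\varepsilon$.

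The number $b(P)$ is also the total variation distance between $f$ and the law of one draw resampled in proportion to the weights. Since constants are estimated without error,
$$|\beta(P,\varphi)|\le b(P)\operatorname{osc}(\varphi),\qquad \operatorname{osc}(\varphi)=\sup\varphi-\inf\varphi. \tag{2.1}$$

**Definition 2.3 (Classes of problems).** For $C>1$, $\eta>0$ and $B>1$, let
$$\mathcal P_C=\{P:M(P)\le C\},\qquad \mathcal E_{\eta,B}=\{P:\mathbb E_P[e^{\eta W/\mu(P)}]\le B\}.$$

Both classes constrain $f/g$ and leave $\mu$ free. The second is a quantitative form of the moment condition under which [1] proves exponential convergence of RRS.

**Notation 2.4.** Throughout, $L=\log(1/\varepsilon)$ and $\mu_k=\mathbb E[W^k]$.

### 2.2 Known Results

**Theorem 2.1.** *Let $|\varphi|\le1$.*

1. *([2, Theorem 2.1]) If $N=n$ is fixed, then $|\beta(P,\varphi)|\le 12\mu_2/(\mu^2n)$.*
2. *([4]; [1, Theorem 6.1]) If $P$ has an absolutely continuous component and $\mu_3<\infty$, then RRS satisfies $\beta(P,\varphi)=O(t^{-2})$.*
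3. *([1, Theorem 6.2]) Under the same assumptions, RRS satisfies, for all $t>0$,*
$$|\beta(P,\varphi)|\le t^{-3/2}\sqrt{\tfrac{16}{3}\,\mu_3\,\mu_2\,(\mu_2/t+\mu)/\mu^3}.$$

The proof of the third statement does not use the absolutely continuous component. Thus, if $\mu$ is known, RRS with $t=n\mu$ makes about $n$ draws and has bias $O(n^{-3/2})$, uniformly on $\mathcal P_C$ and on $\mathcal E_{\eta,B}$.

## 3 Lower Bounds: The Path Argument

### 3.1 The Bias as a Derivative

Fix a rule and a number $a>0$, and define
$$v(P)=\mathbb E_P\!\left[\frac{\mathbb I(T_N\ge a)}{T_N}\right].$$
The argument rests on three facts. A small bias forces $v$ to vary slowly with $P$. The value of $v$ is small when $\mu$ is very large. Finally, at a given $\mu$, a small value of $v$ forces a long run. We begin with the first fact.

**Lemma 3.1 (Path identity).** *Let $P_s$, $s_0\le s\le s_1$, be laws with uniformly bounded means, under each of which $N<\infty$ almost surely. Suppose that they have positive densities $p_s$ with respect to a $\sigma$-finite measure $\nu$, continuously differentiable in $s$, and that*
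$$\partial_s\log p_s(w)=w\,\varphi_s(w),$$
*where $\varphi_s(w)$ is bounded in $(s,w)$ and vanishes for $w<a$. Then*
$$v(P_{s_1})-v(P_{s_0})=\int_{s_0}^{s_1}\beta(P_s,\varphi_s)\,\mathrm ds .$$

*Proof.* For all $n$ and $w_1,\dots,w_n$,
$$\prod_{i\le n}p_{s_1}(w_i)-\prod_{i\le n}p_{s_0}(w_i)=\int_{s_0}^{s_1}\Big(\sum_{i\le n}w_i\varphi_s(w_i)\Big)\prod_{i\le n}p_s(w_i)\,\mathrm ds. \tag{3.1}$$
Multiply by $\psi_n\,\mathbb I(T_n\ge a)/T_n$, integrate with respect to $\nu^{\otimes n}$, and sum over $n$. Fubini's theorem applies, because $|\sum_i w_i\varphi_s(w_i)|/T_n\le\sup|\varphi|$. On the right-hand side the indicator can be dropped, since $T_n<a$ implies $\varphi_s(w_i)=0$ for all $i\le n$. We obtain
$$v(P_{s_1})-v(P_{s_0})=\int_{s_0}^{s_1}\mathbb E_{P_s}[\hat q_N(\varphi_s)]\,\mathrm ds.$$
Now integrate (3.1), with $n=1$ and on any subinterval, with respect to $\nu$. This shows that $s\mapsto\mathbb E_{P_s}[W\varphi_s(W)]$ has integral zero over every subinterval. Hence it vanishes almost everywhere, and the result follows. ∎

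The next lemma gives the other two facts.

**Lemma 3.2.** *If the rule is $\varepsilon$-accurate at $P$, then*
$$\frac{P(W\ge a)^2}{\mu(P)\,\mathbb E_P[N]}\le v(P)\le\frac1{\mu(P)}+\frac\varepsilon a .$$

*Proof.* Since $T_N\ge W_1$, the Cauchy–Schwarz inequality gives $P(W\ge a)^2\le v(P)\,\mathbb E_P[T_N]$ when $\mathbb E_P[N]<\infty$. By Wald's identity, $\mathbb E_P[T_N]=\mu(P)\mathbb E_P[N]$. If $\mathbb E_P[N]=\infty$, the lower bound is trivial.

For the upper bound, take $\varphi(w)=1/\max(w,a)$. On $\{T_N\ge a\}$ we have $\varphi(W_i)\ge1/T_N$ for all $i\le N$, so $v(P)\le\mathbb E_P[\hat q_N(\varphi)]$. We conclude by (2.1), because $w\varphi(w)\le1$ and $\operatorname{osc}(\varphi)\le1/a$. ∎

We build paths from two moves. The first transfers mass from one part of a law to another.

**Lemma 3.3 (Transfer).** *Let the measure $H$ and the probability laws $Q_-,Q_+$ be carried by three disjoint bounded sets. Suppose that $Q_\pm$ is carried by $[y_\pm,\infty)$, where $y_\pm\ge a$. Let $u=1-\|H\|$, let $0<s_0<s_1<u$, and set*
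$$P_s=H+(u-s)Q_-+sQ_+,\qquad s_0\le s\le s_1 .$$
*If the rule is $\varepsilon$-accurate on these laws, then*
$$v(P_{s_0})\le v(P_{s_1})+\varepsilon\left(\frac1{y_+}\log\frac1{s_0}+\frac1{y_-}\log\frac1{u-s_1}\right).$$

*Proof.* Apply Lemma 3.1 with $\nu=H+Q_-+Q_+$. The function $\varphi_s(w)$ equals $1/(sw)$ on the carrier of $Q_+$, equals $-1/((u-s)w)$ on that of $Q_-$, and is zero elsewhere. Thus
$$\operatorname{osc}(\varphi_s)\le\frac1{sy_+}+\frac1{(u-s)y_-}.$$
It remains to use (2.1) and to integrate in $s$. ∎

A transfer cannot start from $s_0=0$. The second move supplies the initial mass.

**Lemma 3.4 (Injection).** *Suppose that $P(W\ge a)\ge1/2$ and that $N<\infty$ almost surely under $P$. For every law $Q$ and every $\gamma\in(0,1)$,*
$$v(P)\le v\big((1-\gamma)P+\gamma Q\big)+68\gamma/a .$$

*Proof.* The $n$-fold product of the mixture dominates $(1-\gamma)^nP^{\otimes n}$, and $(1-\gamma)^n\ge1-\gamma n$. Hence
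$$v\big((1-\gamma)P+\gamma Q\big)\ge v(P)-\gamma\,\mathbb E_P\!\left[\frac{N\,\mathbb I(T_N\ge a)}{T_N}\right].$$
Let $J_n$ be the number of indices $i\le n$ with $W_i\ge a$. If $J_n\ge n/4$, then $n/T_n\le4/a$. In any case, $n/T_n\le n/a$ on $\{T_n\ge a\}$. Hoeffding's inequality gives $\mathbb P(J_n<n/4)\le e^{-n/8}$. Therefore the last expectation is at most $(4+\sum_nne^{-n/8})/a\le68/a$. ∎

### 3.2 Bounded Likelihood Ratios

We can now prove the main lower bound. It holds at every problem of the class, and it also covers the case in which $\mu$ is known up to a factor $\rho$.

**Theorem 3.5 (Lower bound).** *Let $C>1$ and $P\in\mathcal P_C$, and write $\mu=\mu(P)$ and $M=M(P)$. Let $\rho\in[1,\infty]$. If a rule is $\varepsilon$-accurate on*
$$\{P'\in\mathcal P_C:\ \mu\le\mu(P')\le\rho\mu\},$$
*then*
$$\frac1{\mathbb E_P[N]}\le(1+o(1))\,\frac{\varepsilon L}{(C-1)M}+\frac{3C}{\rho},\qquad\varepsilon\to0. \tag{3.2}$$
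*The term $o(1)$ depends on $P$ and $C$, but not on $\rho$ or on the rule. In particular, if $\rho\ge1/\varepsilon$, then*
$$\mathbb E_P[N]\ge(1-o(1))\,\frac{(C-1)M}{\varepsilon\log(1/\varepsilon)}.$$

*Proof.* Since $N\ge1$, we may assume $\rho\ge C$. Fix $\delta\in(0,1/6)$ so small that
$$D=C(1-\delta)(1-3\delta)$$
satisfies $(1-\delta)D>1$. Define
$$y_k=(1-\delta)D^kM\mu,\qquad I_k=[y_k,\ D^kM\mu],\qquad k\ge0 .$$
The intervals $I_k$ are disjoint and increasing. Choose $a\in(0,y_0)$ with $P(W<a)\le\delta$.

Below, $\varepsilon$ is small, and the implied constants depend only on $P$, $C$ and $\delta$. Let $K\ge0$ be the largest integer with $D^KM\le\min(\rho,1/\varepsilon)$. Then $K=O(L)$.

We construct laws
$$P_k=H_k+u_kQ_k,\qquad k=0,\dots,K,$$
where $Q_k$ is a probability law on $I_k$, the measure $H_k$ is carried by $(0,y_k)$, and $u_k\ge1-3\delta$.

*Step 1: moving the mass to the top of the support.* Let $Q_0$ be $P$ conditioned on $I_0$, which has positive probability by the definition of $M$. If $P([a,y_0))\le\delta$, set $P_0=P$. Otherwise, apply Lemma 3.3 with $H$ the restriction of $P$ to $(0,a)$, with $Q_-$ equal to $P$ conditioned on $[a,y_0)$, and with $Q_+=Q_0$. Stop when $Q_-$ has mass $\delta$, and call the resulting law $P_0$.

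During this transfer, the mean increases and the essential supremum remains $M\mu\le\rho\mu$. Hence all the laws involved belong to the required class. In both cases,
$$u_0\ge1-2\delta,\qquad v(P)\le v(P_0)+O(\varepsilon). \tag{3.3}$$

*Step 2: moving from $I_{k-1}$ to $I_k$.* For $1\le k\le K$, let $Q_k$ be uniform on $I_k$, and put $\gamma=\varepsilon/L$. First, replace $P_{k-1}$ by $(1-\gamma)P_{k-1}+\gamma Q_k$. Then transfer mass from $Q_{k-1}$ to $Q_k$ until $Q_{k-1}$ has mass $L^{-2}$. Call the result $P_k$. We have
$$u_k=\gamma+(1-\gamma)u_{k-1}-L^{-2}\ge u_{k-1}-L^{-2}.$$
Since $K=O(L)$, this gives $u_k\ge1-3\delta$ for all $k\le K$ when $\varepsilon$ is small.

Both moves increase the mean. Thus every law in this step has mean at least $\mu(P_{k-1})\ge(1-3\delta)y_{k-1}$, and essential supremum
$$D^kM\mu=C(1-3\delta)y_{k-1}.$$
Therefore it belongs to $\mathcal P_C$, and its mean lies in $[\mu,\rho\mu]$. Lemmas 3.4 and 3.3 give
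$$v(P_{k-1})\le v(P_k)+\frac{68\varepsilon}{aL}+\varepsilon\left(\frac{L+\log L}{y_k}+\frac{2\log L}{y_{k-1}}\right). \tag{3.4}$$

*Step 3: the two ends of the path.* By the maximality of $K$,
$$\mu(P_K)\ge \frac{y_K}2\ge\frac{\mu\min(\rho,1/\varepsilon)}{2C}.$$
Hence Lemma 3.2 gives $v(P_K)\le2C/(\mu\rho)+O(\varepsilon)$. Add (3.3) and the inequalities (3.4), and use $\sum_{k\ge1}1/y_k=1/((D-1)y_0)$. Together with the lower bound of Lemma 3.2, this yields
$$\frac{(1-\delta)^2}{\mathbb E_P[N]}\le\mu\,v(P)\le\frac{\varepsilon L}{(1-\delta)(D-1)M}+O(\varepsilon\log L)+\frac{2C}\rho .$$
Now $2/(1-\delta)^2\le3$, and $D\to C$ as $\delta\to0$. Since $\delta$ is arbitrarily small, (3.2) follows. ∎

**Remark 3.1.** If $P$ is absolutely continuous, so is every law in the proof. Each of them then satisfies the assumptions under which RRS has bias $O(t^{-2})$.

**Remark 3.2.** If RRS is tuned with a value of $\mu$ that is too large by a factor $\rho$, its cost is multiplied by about $\rho$. By (3.2), every accurate rule needs at least of the order of $\rho$ draws, until $\rho$ reaches the order $1/(\varepsilon L)$.

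### 3.3 Exponential Moments

The logarithm in Theorem 3.5 comes from growing a new part of the law from a mass of about $\varepsilon$. An exponential tail can instead be stretched continuously, and the logarithm disappears. We show this for the recurring example of [1], with a $Gamma(2,1)$ target and an $Exp(1)$ proposal, for which $W\sim Exp(1)$.

**Theorem 3.6 (No gain under an exponential moment bound).** *Let $0<\eta<1$ and $B>1/(1-\eta)$. There is $c=c(\eta,B)>0$ such that, for all $\varepsilon\in(0,1)$, every rule that is $\varepsilon$-accurate on $\mathcal E_{\eta,B}$ satisfies*
$$\mathbb E_{Exp(1)}[N]\ge c/\varepsilon .$$
*Conversely, the fixed sample size $\lceil24B/(\eta^2\varepsilon)\rceil$ is $\varepsilon$-accurate on $\mathcal E_{\eta,B}$.*

*Proof.* The converse follows from Theorem 2.1(1), since $\mu_2/\mu^2\le2B/\eta^2$ on the class.

Choose $\theta\in(\eta,1)$ with $1/(1-\eta/\theta)\le B$. Let $d_j=d/(j+1)^2$ for $j\ge0$, and take $a,d>0$ so small that $e^{-a}-\sum_jd_j\ge\theta$. Let $\xi\sim Exp(1)$, let $Q_s$ be the law of $a+s\xi$, and let $H$ be the restriction of $Exp(1)$ to $(0,a)$. For $k\ge0$ and $2^k\le s\le2^{k+1}$, define
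$$P_s=H+\sum_{j\le k}d_jQ_{2^j}+u_kQ_s,\qquad u_k=e^{-a}-\sum_{j\le k}d_j .$$
The definitions agree at the common endpoints, and $P_1=Exp(1)$.

The law $P_s$ is stochastically smaller than $Q_s$, and $\mu(P_s)\ge\theta(a+s)$. By convexity, and because $e^x\le1/(1-x)$ for $x<1$,
$$\mathbb E_{P_s}\big[e^{\eta W/\mu(P_s)}\big]\le\mathbb E\Big[\exp\Big(\frac\eta\theta\cdot\frac{a+s\xi}{a+s}\Big)\Big]\le\frac{a\,e^{\eta/\theta}}{a+s}+\frac{s}{(a+s)(1-\eta/\theta)}\le B .$$
Thus $P_s\in\mathcal E_{\eta,B}$.

We apply Lemma 3.1 on $[2^k,2^{k+1}]$, with $\nu$ the Lebesgue measure. We have $\varphi_s=0$ on $(0,a)$. For $w=a+x\ge a$,
$$\varphi_s(w)=\pi_s(w)\,\frac{x-s}{s^2w},\qquad \pi_s(w)=\frac{u_k\,s^{-1}e^{-x/s}}{p_s(w)}\in(0,1].$$
In particular, $-\pi_s(w)/(sw)\le\varphi_s(w)\le s^{-2}$.

Put $j=\lfloor k/2\rfloor$. If $x>2^j$, then $\pi_s(w)/w\le2^{-j}$. If $x\le2^j$, then $p_s(w)\ge d_j2^{-j}/e$, so that
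$$\frac{\pi_s(w)}w\le\frac{e\,2^{j-k}}{a\,d_j}\le\frac{e\,2^{-j}}{a\,d_j}.$$
Therefore
$$\int_{2^k}^{2^{k+1}}\operatorname{osc}(\varphi_s)\,\mathrm ds\le2^{-k}+2^{-j}\Big(1+\frac e{a\,d_j}\Big).$$
The sum of these bounds over $k$ is a finite constant $\kappa$. By Lemmas 3.1 and 3.2, for every $k$,
$$\frac{e^{-2a}}{\mathbb E_{P_1}[N]}\le v(P_1)\le v(P_{2^k})+\kappa\varepsilon\le\frac1{\theta2^k}+\Big(\frac1a+\kappa\Big)\varepsilon .$$
Letting $k\to\infty$ concludes the proof. ∎

## 4 Self-Tuned Regenerative Rejection Sampling

### 4.1 The Algorithm and Its Optimality

We now construct a rule that attains the bound of Theorem 3.5. It is RRS with a threshold computed from its own first cycles. Lemma 3.1 suggests choosing $1/t$ to be a statistic that reacts slowly to changes in $P$. We use the point at which the empirical moment generating function of the weights reaches a high level.

> **Algorithm 1: Self-Tuned Regenerative Rejection Sampling**
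>
> **Input:** proposal $g$, unnormalized target $f_\propto$, bound $C>1$, tolerance $\varepsilon$.
>
> 1. Set $m=\lceil1/(\varepsilon L^2)\rceil$, $\ \ell=(L-4\log L)/(C-1)$ and $\alpha=(1+1/L)/\varepsilon$.
> 2. Draw $X_1,\dots,X_m\sim g$ and compute their weights.
> 3. Find the $\lambda>0$ for which $\frac1m\sum_{i\le m}e^{\lambda W_i}=e^\ell$, and set $t=\alpha/\lambda$.
> 4. Continue drawing until the first $N$ with $W_1+\dots+W_N>t$.
> 5. **Return** $\hat q_N$, computed from all $N$ draws.

**Remark 4.1.** For $\varepsilon$ small enough in terms of $C$, we have $\ell>0$, $m\ge2$ and $m\ell\le\alpha$. Then $\lambda$ exists and is unique. Jensen's inequality gives
$$\lambda T_m\le m\ell, \tag{4.1}$$
so that $T_m\le t$. Hence $N>m$, and $N$ is a stopping time. Multiplying the weights by a constant multiplies $t$ by the same constant, so the rule is scale-invariant.

**Theorem 4.1 (Optimality of Self-Tuned RRS).** *Let $C>1$. There is $\varepsilon_0(C)>0$ such that Algorithm 1 is $\varepsilon$-accurate on $\mathcal P_C$ for all $\varepsilon\le\varepsilon_0(C)$. Moreover, uniformly in $P\in\mathcal P_C$,*
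$$\mathbb E_P[N]\le M(P)\Big(\frac\alpha\ell+1\Big)=(1+o(1))\,\frac{(C-1)M(P)}{\varepsilon\log(1/\varepsilon)}.$$

*Proof.* By scale invariance, we may assume $\mu=1$, so that $W\le M\le C$. The implied constants below depend only on $C$.

The equation for $\lambda$ gives $e^\ell\le e^{\lambda M}$, that is, $t\le\alpha M/\ell$. Since $T_N\le t+M$, Wald's identity proves the bound on $\mathbb E[N]$.

For the bias, fix $0\le\varphi\le1$ and let $q=\mathbb E[W\varphi(W)]$. Define
$$Z_i=W_i(\varphi(W_i)-q),\qquad S_n=Z_1+\dots+Z_n .$$
Then $\mathbb E[Z_i]=0$, $|Z_i|\le W_i$ and $\beta(P,\varphi)=\mathbb E[S_N/T_N]$.

Consider the event $G=\{T_m\ge(1-1/L)m\}$. By Hoeffding's inequality,
$$\mathbb P(G^c)\le e^{-2m/(C^2L^2)}=O(\varepsilon^4).$$
On $G$, inequality (4.1) gives
$$\lambda\le\lambda_*:=\frac{\ell}{1-1/L}=\ell+O(1).$$

*Step 1: replacing $T_N$ by $t$.* This step follows the argument of [1, 5]. Wald's second identity gives $\mathbb E[S_N^2]\le C\,\mathbb E[N]=O(1/(\varepsilon L))$. On $G$, we have
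$$0\le\frac1t-\frac1{T_N}\le\frac C{t^2}=O(\varepsilon^2L^2).$$
Moreover, $|S_N/T_N|\le1$ always, and $\mathbb E[S_N\mid W_1,\dots,W_m]=S_m$. By the Cauchy–Schwarz inequality,
$$\beta(P,\varphi)=\frac1\alpha\,\mathbb E[\lambda S_m\,\mathbb I(G)]+O\big((\varepsilon L)^{3/2}\big). \tag{4.2}$$

*Step 2: removing one weight at a time.* Let $\lambda_i\ge\lambda$ be the solution of the equation for $\lambda$ when $W_i$ is replaced by $0$. Write $\bar\lambda=\min(\lambda,\lambda_*)$ and $\bar\lambda_i=\min(\lambda_i,\lambda_*)$. Since $\bar\lambda_i$ is bounded and independent of $W_i$, we have $\mathbb E[Z_i\bar\lambda_i]=0$. Hence
$$\big|\mathbb E[\bar\lambda S_m]\big|=\Big|\sum_{i\le m}\mathbb E[Z_i(\bar\lambda_i-\bar\lambda)]\Big|\le\mathbb E\Big[\sum_{i\le m}W_i(\bar\lambda_i-\bar\lambda)\Big].$$
The event $G^c$ contributes at most $Cm\lambda_*\mathbb P(G^c)=O(\varepsilon^2)$ to each side. On $G$ we have $\bar\lambda=\lambda$, and so
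$$\big|\mathbb E[\lambda S_m\,\mathbb I(G)]\big|\le\mathbb E\Big[\mathbb I(G)\sum_{i\le m}W_i(\lambda_i-\lambda)\Big]+O(\varepsilon^2). \tag{4.3}$$

*Step 3: bounding the sum in (4.3).* Let $A_i=W_ie^{\lambda W_i}$ and $A=\sum_{i\le m}A_i$. The function
$$F_i(x)=1+\sum_{j\le m,\ j\ne i}e^{xW_j}$$
is convex, with $F_i'(\lambda)=A-A_i$ and $F_i(\lambda_i)-F_i(\lambda)=e^{\lambda W_i}-1$. Thus $(\lambda_i-\lambda)(A-A_i)\le e^{\lambda W_i}$, and
$$\sum_{i\le m}W_i(\lambda_i-\lambda)\le\sum_{i\le m}\frac{A_i}{A-A_i}\le\frac1{1-\max_iA_i/A}. \tag{4.4}$$

The sequences $W_i$ and $e^{\lambda W_i}$ are ordered in the same way, so Chebyshev's sum inequality gives $A\ge T_me^\ell$. On $G$, we also have $T_m\ge m/2$ and $A_i\le Ce^{C\lambda_*}$. Therefore, on $G$,
$$\frac{\max_iA_i}{A}\le\frac{2Ce^{C\lambda_*-\ell}}m=O\Big(\frac{e^{(C-1)\ell}}m\Big)=O(L^{-2}),$$
because $e^{(C-1)\ell}=1/(\varepsilon L^4)$.

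Combining this with (4.2), (4.3) and (4.4), we get
$$|\beta(P,\varphi)|\le\varepsilon\,\frac{1+O(L^{-2})}{1+1/L}+O\big((\varepsilon L)^{3/2}\big).$$
The right-hand side is at most $\varepsilon$ when $\varepsilon\le\varepsilon_0(C)$. ∎

The algorithm is not told $M(P)$, yet it matches Theorem 3.5 at every $P\in\mathcal P_C$. We can restate the two theorems in terms of a simulation budget.

**Corollary 4.2 (Least worst-case bias).** *Let $C>1$. Let $b_n^*(C)$ be the infimum of $\sup_{P\in\mathcal P_C}b(P)$ over all rules with $\sup_{P\in\mathcal P_C}\mathbb E_P[N]\le n$. Then*
$$\lim_{n\to\infty}\ (n\log n)\;b_n^*(C)=C(C-1).$$

*Proof.* For fixed $r>0$, let $\varepsilon=rC(C-1)/(n\log n)$, so that $C(C-1)/(\varepsilon L)\sim n/r$. If $r>1$ and $n$ is large, Algorithm 1 is $\varepsilon$-accurate and respects the budget.

If $r<1$, apply Theorem 3.5 with $\rho=\infty$ to the $Beta(1/(C-1),1)$ law, for which $M=C$. For large $n$, every $\varepsilon$-accurate rule exceeds the budget at this law. ∎

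### 4.2 Comparison with RRS and Limitations

Table 1 collects the rates. The second row assumes $0<\eta<1$ and $B>1/(1-\eta)$.

**Table 1: Worst-case bias of the ratio estimator with about $n$ expected draws**

| Class | Fixed sample size | Best rule, $\mu$ unknown | RRS with $t=n\mu$, $\mu$ known |
|---|---|---|---|
| $\mathcal P_C$ | $O(1/n)$ | $\sim C(C-1)/(n\log n)$ | $O(n^{-3/2})$ |
| $\mathcal E_{\eta,B}$ | $O(1/n)$ | $\Theta(1/n)$ | $O(n^{-3/2})$ |

**Remark 4.2.** The lower bounds require every draw to enter the estimator. Suppose that the first $m$ draws of Algorithm 1 are used only to compute $t$, and that a fresh run of RRS is then started. The main term of (4.2) disappears, and the bias on $\mathcal P_C$ becomes $O(n^{-3/2})$, where $n=C(C-1)/(\varepsilon L)$. Hence the whole bias of order $1/(n\log n)$ comes from keeping a vanishing fraction of the draws. The separate tuning run of [1] plays the role of a burn-in, and Theorem 3.5 shows that no choice of stopping rule can replace it.

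**Remark 4.3.** The results are asymptotic for fixed $C$. Since the gain is logarithmic, we do not claim that Algorithm 1 improves on a fixed sample size at practical budgets.

## 5 Some Examples

### 5.1 A Fixed Smooth Problem

Theorem 3.5 assumes accuracy on a class of problems. For scale-invariant rules, almost the same bound holds on a single problem, even if the rule is designed for it.

**Proposition 5.1.** *Let $g(x)\propto e^{-1/(1-x^2)}$ on $(-1,1)$, let $f_\propto(x)=e^xg(x)$, and let $P$ be the law of $W=e^X$. There are $c>0$ and $n_0$ such that, for $n\ge n_0$, every scale-invariant rule with $\mathbb E_P[N]\le n$ satisfies*
$$b(P)\ge\frac c{n\log^2n}.$$

*Proof.* Let $\sigma(x)=-g'(x)/g(x)=2x/(1-x^2)^2$. Replacing $g(x)$ by $g(x-\theta)$ multiplies the weights $e^{X_i}$ by $e^\theta$. By scale invariance, this multiplies $\mathbb E[\mathbb I(N=k)/T_k]$ by $e^{-\theta}$. Since $g$ is smooth with compact support, we can differentiate this $k$-dimensional integral at $\theta=0$. Summing over $k$, we obtain
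$$-\mathbb E\left[\frac{\sum_{i\le N}\sigma(X_i)}{T_N}\right]=\mathbb E\Big[\frac1{T_N}\Big]\ge\frac1{\mu\,\mathbb E[N]}\ge\frac1{en}. \tag{5.1}$$
The sum converges absolutely by Wald's identity, because $T_N\ge1/e$ and $\mathbb E|\sigma(X)|<\infty$.

Define $x_n\in(0,1)$ by $1/(1-x_n^2)=3\log n$, and let $h(x)=e^{-x}\sigma(x)\,\mathbb I(|x|\le x_n)$. Then $\operatorname{osc}(h)\le36e\log^2n$. Also $\mathbb E_f[h]=0$, since $g$ is even and $\sigma$ is odd. By (2.1), the terms of (5.1) with $|X_i|\le x_n$ contribute at most $36e\,b(P)\log^2n$.

By Wald's identity, the remaining terms contribute at most
$$en\,\mathbb E\big[|\sigma(X)|\,\mathbb I(|X|>x_n)\big]=2en\,g(x_n)=O(n^{-2}).$$
Comparing with (5.1) gives the result. ∎

On the same problem, RRS with $t=n\mu$ has $b(P)=O(n^{-2})$. This follows from Theorem 2.1(2) and the uniform boundedness principle.

### 5.2 A Fixed Test Function

Some procedures, such as that of [6], also look at the values $h(X_i)$ and only aim to be accurate for that $h$. This does not change the worst-case order. To see it, we take $h$ to be a known function of the weight, so that such a procedure is a rule in the sense of Definition 2.1.

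**Proposition 5.2.** *Let $C>1$, and let $\varphi$ be the indicator of $\{C,C^3,C^5,\dots\}$. Suppose that $N<\infty$ almost surely and $|\beta(P,\varphi)|\le\varepsilon$ for all $P\in\mathcal P_C$. Then, when $W\equiv1$,*
$$\mathbb E[N]\ge(1-o(1))\,\frac{C-1}{(C+1)\,\varepsilon\log(1/\varepsilon)},\qquad\varepsilon\to0 .$$

*Proof.* Take $a=1$ and $\gamma=\varepsilon/L^2$, and write $\Delta_y$ for the point mass at $y$. For $y=C^k$, $k\ge0$, consider the laws
$$P_s=(1-s)\Delta_y+s\Delta_{Cy}\in\mathcal P_C,\qquad 0\le s\le1.$$
On their support, the function $\varphi_s$ of Lemma 3.1 is an affine function of $\varphi$, with slope $\pm\big(1/(sCy)+1/((1-s)y)\big)$. Hence
$$|v(P_\gamma)-v(P_{1-\gamma})|\le\varepsilon\,(1+1/C)\,C^{-k}\log(1/\gamma).$$

Next, couple the runs under $P_0$ and $P_\gamma$, using the same randomization, so that their weights first differ at a geometric time $J$ of parameter $\gamma$. Either both runs stop together before time $J$, or both have $T_N\ge J$. Thus
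$$|v(P_0)-v(P_\gamma)|\le\mathbb E[1/J]=\frac{\gamma\log(1/\gamma)}{1-\gamma}=O(\varepsilon/L).$$
The same bound holds for $P_{1-\gamma}$ and $P_1$.

Sum these estimates over $0\le k<K=\lceil L/\log C\rceil$, and use $v(\Delta_{C^K})\le C^{-K}\le\varepsilon$. We obtain
$$v(\Delta_1)\le(1+o(1))\,\varepsilon L\,\frac{C+1}{C-1}.$$
Finally, when $W\equiv1$, we have $v(\Delta_1)=\mathbb E[1/N]\ge1/\mathbb E[N]$. ∎

### 5.3 The Exponent $3/2$ for a Known Normalizing Constant

The non-asymptotic bound of [1] decays more slowly than the asymptotic rate $t^{-2}$. Our last example shows that this loss is necessary, so the order in the last column of Table 1 is exact.

**Example 5.1.** Let $t=n$ be a positive integer and let $0<\delta<1/(n+1)$. Let $X$ be uniform on $(-1,1)$, and take $W=1+\delta X$ and $h(x)=x$. Write $Y_k=X_1+\dots+X_k$.

Since $T_{n-1}<n<T_{n+1}$, RRS stops at $N=n$ if $Y_n>0$, and at $N=n+1$ otherwise. As $\delta\to0$, we have $q=\delta/3\to0$ and $\hat q_N\to Y_N/N$ boundedly. Hence the bias tends to
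$$\mathbb E\Big[\frac{Y_N}N\Big]=\mathbb E[Y_n^+]\Big(\frac1n-\frac1{n+1}\Big)\sim\frac{n^{-3/2}}{\sqrt{6\pi}},\qquad n\to\infty,$$
where the last step is the Central Limit Theorem with uniform integrability.

All moments of $W$ tend to $1$ as $\delta\to0$, so the bound of Theorem 2.1(3) is asymptotic to $(4/\sqrt3)\,n^{-3/2}$. On these absolutely continuous problems, it is attained up to a constant factor.

## 6 Conclusions

We studied how far the bias of the ratio estimator can be reduced by stopping, when the normalizing constant is unknown and no draw is discarded. For likelihood ratios bounded by a known $C>1$, a uniform bias guarantee of $\varepsilon$ requires $(1+o(1))(C-1)M/(\varepsilon\log(1/\varepsilon))$ expected draws on a problem with $\operatorname{ess\,sup}f/g=M$. Self-Tuned RRS attains this number on every such problem. On the exponential moment classes of Theorem 3.6, a fixed sample size is already optimal up to a constant factor. Within this framework, the polynomial advantage of RRS therefore depends on prior information about the normalizing constant.

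Two questions remain open. The first is the optimal rate for tail conditions between the bounded and the exponential case. The second is the optimal cost when $\mu$ is known up to a factor $\rho$ much smaller than $1/(\varepsilon\log(1/\varepsilon))$, where we have the lower bound (3.2) but no matching rule.
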